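# Local Graph Parameters That Only Work Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks become more expressive when each vertex is given its homomorphism counts from a set of patterns. Patterns are usually assessed one at a time. We ask how many patterns may have to be present *at once* before two graphs can be told apart. For a fixed number $d$ of layers and graphs with $n$ vertices, the answer is $(1+o(1))(\log_2 n)^{d+1}$, and cliques attain it. We also show that 2-connected patterns can interact in every conceivable way: any upward closed family of non-empty pattern sets is exactly the family that distinguishes some pair of graphs. Finally, we study the cost of finding a smallest pattern set that distinguishes two given graphs. Without message passing, this takes polynomial time. With $d\ge1$ layers it takes time $2^{O(\log^{d+2}N)}$ on inputs of length $N$, and the exponent $d+2$ is optimal under the Exponential Time Hypothesis.

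## 1 Introduction

**Context.** Message passing neural networks (MPNNs) distinguish no more graphs than the Weisfeiler-Leman (WL) test (Morris et al., 2019; Xu et al., 2019). Barceló, Geerts, Reutter and Ryschkov (2021) study an inexpensive remedy. One fixes a set $\mathcal F$ of rooted patterns and adds their homomorphism counts to the features of each vertex. The resulting $\mathcal F$-MPNNs have the distinguishing power of a corresponding test, $\mathcal F$-WL.

The user still has to choose $\mathcal F$. In their experiments, Barceló et al. evaluate single patterns and then combine the promising ones. This presumes that a useful set has useful parts. For *global* counts the presumption is correct, since two vectors that differ must differ in some coordinate. Local counts, however, have a joint distribution over the vertices, and message passing also relates the counts at different vertices. This suggests a question that, to our knowledge, has not been studied:

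> Can patterns that fail separately succeed together, and how many of them may be needed at once?

**Our contributions.** We fix two graphs and study the family of pattern sets that distinguish them.

1. For any finite pool of pairwise non-isomorphic 2-connected patterns, every upward closed family of non-empty subsets occurs (Theorem 1). This covers the cycles and cliques used in practice.

2. If a pattern set distinguishes two $n$-vertex graphs in $d$ rounds, then at most $(\log 2n)^{d+1}$ of its patterns suffice (Theorem 2). For fixed $d$ this is tight, including the leading constant (Theorem 3). Each layer therefore multiplies by $\log n$ the number of patterns that can depend on one another.

3. A smallest distinguishing subset of a pool can be found in polynomial time for $d=0$. For each fixed $d\geq1$ the problem is quasi-polynomial, and we determine the exponent under the Exponential Time Hypothesis (ETH). For unrestricted depth it is NP-complete (Theorem 4).

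All proofs are in the appendix.

**Related Work.** The closest results are those of Barceló et al. (2021, Section 5), who give sufficient conditions for a pattern to be redundant or to add power. Bouritsas et al. (2023) use subgraph counts, and Jin et al. (2024) show the benefit of supplying the whole homomorphism basis of such a count. Neuen (2024) and Lanzinger and Barceló (2024) determine which counts $k$-WL recovers. Schönherr et al. (2026) separate networks with count features from deep homomorphism networks. These works compare models over all graphs, whereas we fix one pair and vary the pattern set. Lichter and Vinall-Smeeth (2026) also study witnesses for a given pair, but they measure the size of one pattern rather than the number of patterns.

In feature selection it is well known that XOR makes individually useless features useful together (Guyon and Elisseeff, 2003). Secret sharing realises every upward closed family by probability distributions (Ito et al., 1987). The work in Theorem 1 lies in obtaining such distributions from the counts of prescribed patterns. Our conjunction gadget is a version of the gadget of Cai et al. (1992); Grohe (1999) uses such gadgets to simulate monotone circuits. The closest algorithmic problem we know is that of choosing few vertices to individualise before running WL (Arvind et al., 2016). Other borrowed tools are credited where they are used.

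## 2 Critical Sets of Patterns

**Graphs.** Graphs are finite, simple and, unless stated otherwise, unlabelled. Our upper bounds also hold for labelled graphs, with the same proofs. A *pattern* $P^r$ is a connected graph $P$ with a root $r$. We write $\mathsf{hom}(P^r,G^v)$ for the number of homomorphisms from $P$ to $G$ that send $r$ to $v$. A 2-connected graph has at least three vertices. Logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

**The WL-test with local graph parameters.** For a finite set $\mathcal S$ of patterns, $\mathcal S$-WL computes the colours

$$
\chi^{(0)}_{\mathcal S,G,v}=\bigl(\mathsf{hom}(P^r,G^v)\bigr)_{P^r\in\mathcal S},\qquad
\chi^{(d+1)}_{\mathcal S,G,v}=\Bigl(\chi^{(d)}_{\mathcal S,G,v},\{\!\!\{\chi^{(d)}_{\mathcal S,G,u}\mid u\in N_G(v)\}\!\!\}\Bigr).
$$

We say that $\mathcal S$ *distinguishes $G$ and $H$ in $d$ rounds* if the two graphs have different multisets of round-$d$ colours. Equivalently, some $d$-layer $\mathcal S$-MPNN with a readout distinguishes them (Barceló et al., 2021, Section 3.1). Enlarging $\mathcal S$ or $d$ refines the colouring and so preserves this property.

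**Critical sets.** A set $\mathcal S$ is *$d$-critical* for $G$ and $H$ if it distinguishes them in $d$ rounds and no proper subset does. The *interaction order* $\mathsf{ord}(n,d)$ is the largest size of a $d$-critical set for two graphs with $n$ vertices each.

For an example, let $A_0$ be the triangular prism and $A_1=K_{3,3}$. Let $B_0$ be the complement of $C_8$, and $B_1$ the complement of two disjoint copies of $C_4$. The Cartesian products $A_i\square B_j$ are 8-regular, and each vertex lies in the following numbers of cliques.

| | $A_0\square B_0$ | $A_1\square B_1$ | $A_0\square B_1$ | $A_1\square B_0$ |
|---|---|---|---|---|
| $K_3$ | 7 | 6 | 7 | 6 |
| $K_4$ | 1 | 2 | 2 | 1 |

Let $G$ be the disjoint union of the first two graphs, and $H$ that of the last two. Neither $\{K_3\}$ nor $\{K_4\}$ distinguishes them in any number of rounds, but $\{K_3,K_4\}$ does so in round 0.

## 3 Which Combinations of Patterns Can Be Useful?

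The subsets of a pool $\mathcal F$ that distinguish two graphs form an upward closed family. For 2-connected patterns there is no further restriction.

**Theorem 1.** *Let $\mathcal F$ be a finite set of patterns whose underlying graphs are 2-connected and pairwise non-isomorphic. Let $\mathcal U$ be an upward closed family of non-empty subsets of $\mathcal F$. Then there are regular graphs $G$ and $H$, of the same order and degree, such that for every $\mathcal S\subseteq\mathcal F$:*

- *if $\mathcal S\in\mathcal U$, then $\mathcal S$ distinguishes $G$ and $H$ in 0 rounds;*
- *if $\mathcal S\notin\mathcal U$, then $\mathcal S$ does not distinguish them in any number of rounds.*

For instance, some pair of graphs is distinguished by $\{C_3,\dots,C_{10}\}$, the set that Barceló et al. use for molecules, and by none of its proper subsets. Another pair is distinguished by any five of these cycles and by no four. Some hypothesis on the patterns is needed, because a join of two patterns can always be replaced by its two parts (Barceló et al., 2021, Proposition 5).

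The difficulty is that changing one count usually changes the others, whereas WL notices any change at any vertex. We construct regular graphs in which each count is constant over the vertices and can be switched independently of all the others. The exact equalities come from Kamke's theorem on simultaneous sums of powers.

Theorem 1 limits every selection strategy that only observes which subsets succeed. Take $m\ge 2$ patterns, and let $\mathcal U$ contain the sets of size greater than $\lfloor m/2\rfloor$ and possibly one set of size $\lfloor m/2\rfloor$. To find a smallest successful set, a deterministic strategy needs $\binom{m}{\lfloor m/2\rfloor}$ trials in the worst case.

## 4 How Many Patterns Are Needed at Once?

The graphs in Theorem 1 can be very large. We now bound the size of critical sets in terms of the size of the graphs.

### 4.1 Few patterns suffice

**Theorem 2.** *Suppose that $\mathcal F$ distinguishes two $n$-vertex graphs in $d$ rounds, and that their degrees are at most $\Delta$, where $\Delta\geq1$. Then some subset of $\mathcal F$ of size at most*

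$$\lfloor\log 2n\rfloor\cdot\lfloor\log 2\Delta\rfloor^{d}$$

*distinguishes them in $d$ rounds. In particular, $\mathsf{ord}(n,d)\le(\log 2n)^{d+1}$.*

The bound depends neither on the number of patterns nor on their size. A subset meeting it is easy to find. Start from $\mathcal F$, and drop each pattern in turn if the remaining ones still succeed. The result is critical, so the bound applies to it.

### 4.2 The bound is attained by cliques

**Theorem 3.** *Let $\ell\ge2$, $d\ge0$ and $k=\ell^{d+1}$. There are two graphs of the same order $O(2^\ell k^5)$ that are distinguished by $\{K_4,K_6,\dots,K_{2k+2}\}$ in $d$ rounds, and by no proper subset in any number of rounds. Consequently, for every fixed $d$,*

$$\mathsf{ord}(n,d)=(1+o(1))(\log n)^{d+1}.$$

For these graphs, extra depth cannot compensate for a missing pattern. Taking $\ell=2$ shows that $O(\log n)$ layers already allow critical sets of size $\Omega(n^{1/5})$.

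## 5 How Hard Is It to Select Patterns?

A critical set need not be a smallest one. The problem $\mathsf{Select}_d$ takes as input two graphs of the same order, the table of their local counts for a pool $\mathcal F$, and an integer $k$. It asks whether at most $k$ patterns of $\mathcal F$ distinguish the graphs in $d$ rounds. Supplying the table separates the cost of selecting from the cost of counting. In $\mathsf{Select}_\infty$, any number of rounds is allowed.

**Theorem 4.** *Let $N$ denote the input length.*

1. *$\mathsf{Select}_0$ can be solved in polynomial time.*
2. *For fixed $d\ge1$, $\mathsf{Select}_d$ can be solved in time $2^{O((\log N)^{d+2})}$.*
3. *For fixed $d\ge1$, $\mathsf{Select}_d$ cannot be solved in time $2^{o((\log N/\log\log N)^{d+2})}$, unless ETH fails.*
4. *$\mathsf{Select}_\infty$ is NP-complete.*

*The algorithms work for arbitrary tables. The lower bounds hold for correct tables of clique counts.*

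Item 2 is exhaustive search over the subsets allowed by Theorem 2. For $d=0$, linear algebra avoids this search. Item 3 says that a single layer already makes it essentially unavoidable.

The reduction for item 3 must encode almost $\log^{d+2}N$ Boolean variables in the choice of at most about $\log^{d+1}N$ patterns. Each pattern therefore stands for an assignment to many variables. We check these assignments in one round, using two point sets from discrete tomography that have equal projections in many directions.

## 6 Conclusion

The value of a local graph parameter cannot in general be assessed in isolation. With $d$ layers, about $(\log n)^{d+1}$ patterns may be needed together, and no more are ever needed for one pair of graphs. These are worst-case statements about exact distinguishability. We have not measured the interaction order of real datasets. It also remains to close the gap of a power of $\log\log N$ between the exponents in Theorem 4.

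# Appendix

## A Proofs of Section 3

Let $\mathcal F\neq\emptyset$ be as in Theorem 1, and let $p\ge3$ be the largest order of its patterns. We write $|P|$ for the order of $P$. A graph $X$ is *homogeneous* if, for every pattern $P^r$ with $|P|\le p$, the number $\mathsf{hom}(P^r,X^v)$ does not depend on $v$. This number is then $c_P(X):=\mathsf{hom}(P,X)/|X|$, whatever the root. Homogeneous graphs are regular, of degree $c_{K_2}(X)$.

### A.1 Homogeneous graphs with independent counts

**Lemma 1.** *There are homogeneous graphs $X_1,\dots,X_R$ such that, for each $k$, the matrix $(c_P(X_a))$ with rows $\{P\in\mathcal F:|P|=k+1\}$ and columns $a\in[R]$ has full row rank.*

*Proof.* Call a graph a *block* if it is $K_2$ or 2-connected. Write $\mathsf{inj}$ for the number of injective homomorphisms.

Let $U$ be a graph on $[u]$. Take a $u$-regular bipartite graph $\Gamma$ of girth greater than $2p$ (Erdős and Sachs, 1963, followed by a bipartite double cover). Colour its edges properly with $[u]$. Define a graph $\widetilde U$ on the right side of $\Gamma$: for each left vertex and each edge $ij$ of $U$, join the $i$-neighbour and the $j$-neighbour of that vertex. Thus $\widetilde U$ is an edge-disjoint union of copies of $U$, and each vertex plays each role $i\in[u]$ exactly once.

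A cycle of length at most $p$ in $\widetilde U$ lies in one copy. Otherwise, its changes of copy would give a closed non-backtracking walk of length at most $2p$ in $\Gamma$. Any two edges of a 2-connected graph lie on a common cycle. Hence, for every block $B$ with $|B|\le p$,

$$\mathsf{inj}(B^r,\widetilde U^v)=\mathsf{inj}(B,U).$$

We claim that, for $|P|\le p$, the count $\mathsf{hom}(P^r,\widetilde U^v)$ depends only on the numbers $\mathsf{inj}(B,U)$ for blocks with $|B|\le|P|$. Moreover, if $P$ is a block, the count is $\mathsf{inj}(P,U)$ plus a function of those numbers with $|B|<|P|$.

This follows by induction on $|P|$, the case $K_1$ being trivial. If $P$ has a cut vertex, split it there into two smaller connected graphs. Their counts are constant over the vertices, so they multiply. If $P$ is a block, Möbius inversion expresses $\mathsf{hom}(P^r,\cdot)-\mathsf{inj}(P^r,\cdot)$ as a fixed linear combination of homomorphism counts of quotients with fewer vertices. This proves the claim. In particular, $\widetilde U$ is homogeneous.

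For $P\in\mathcal F$, let $U_0$ and $U_1$ be the disjoint unions of the graphs $(V_P,J)$, for $J\subseteq E_P$ with $|E_P\setminus J|$ even and odd, respectively. By inclusion-exclusion, $\mathsf{inj}(B,U_0)-\mathsf{inj}(B,U_1)$ counts the embeddings of a block $B$ in $P$ that cover every edge. It is non-zero exactly when $B\cong P$. So $\widetilde U_0$ and $\widetilde U_1$ differ in $c_P$, and agree in $c_{P'}$ for all other $P'\in\mathcal F$ of the same order. Collecting these graphs for all $P\in\mathcal F$ proves the lemma. ∎

Let $X[t]$ be obtained by replacing each vertex of $X$ by $t$ non-adjacent twins, and put $X[0]=K_1$. If $X$ is homogeneous, then so is $X[t]$, and $c_P(X[t])=t^{|P|-1}c_P(X)$, where $0^0=1$.

Fix an integer $M$. For integers $t_{a,i}\ge0$, with $a\in[R]$ and $i\in[M]$, let $Z$ be the Cartesian product of all the graphs $X_a[t_{a,i}]$. Put $y_{a,k}=\sum_i t_{a,i}^k$, and give the variable $y_{a,k}$ weight $k$.

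**Lemma 2.** *The graph $Z$ is homogeneous, of degree $\sum_a c_{K_2}(X_a)\,y_{a,1}$. For $P\in\mathcal F$ with $|P|=k+1$,*

$$c_P(Z)=\sum_{a}c_P(X_a)\,y_{a,k}+g_P(y),\tag{1}$$

*where $g_P$ is a fixed rational polynomial of weighted degree at most $k-1$.*

*Proof.* Let $P$ be connected, with $|P|\le p$. A homomorphism from $P$ to $Z$ changes exactly one coordinate along each edge, so it colours the edges by pairs $(a,i)$. Given such a colouring, let $P_{a,i}$ result from contracting all edges whose colour is not $(a,i)$ and merging parallel edges. The homomorphisms with this colouring correspond to tuples of homomorphisms $P_{a,i}\to X_a[t_{a,i}]$. There are none if some $P_{a,i}$ has a loop. Summing over the other colourings gives

$$\mathsf{hom}(P^r,Z^v)=\sum_{\text{colourings}}\ \prod_{a,i}c_{P_{a,i}}(X_a)\,t_{a,i}^{|P_{a,i}|-1}.$$

This does not depend on $v$, and $P=K_2$ gives the degree.

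Now let $P\in\mathcal F$ and $|P|=k+1$. The constant colourings give the first term of (1). We show that any other colouring gives a monomial of degree less than $k$.

In a spanning tree $T$ of $P$, the edges of colour $(a,i)$ connect $P_{a,i}$, so there are at least $|P_{a,i}|-1$ of them. The degree is therefore at most $k$. Equality would force all spanning trees to have the same number of edges of each colour. Take edges $e,f$ of different colours and a cycle $C$ through both, and extend $C-e$ to a spanning tree $T$. Then $T+e-f$ is a spanning tree with different colour counts. So equality is impossible.

The sum over the non-constant colourings is symmetric in $t_{a,1},\dots,t_{a,M}$ for each $a$. It is thus a rational polynomial in the power sums, of weighted degree at most $k-1$. ∎

We use the following result, restated in Hu (2020, Section 2).

**Kamke's theorem** (Kamke, 1921). *For every $e\geq2$ there are positive integers $M$ and $A$, a real $Q_0$, and reals $0<\alpha_k<\beta_k$ for $2\le k\le e$, with the following property. Let $y_1,\dots,y_e$ be multiples of $A$ such that $y_1>Q_0$ and $\alpha_ky_1^k<y_k<\beta_ky_1^k$ for $2\le k\le e$. Then there are integers $t_1,\dots,t_M\ge0$ with $\sum_it_i^k=y_k$ for all $k\in[e]$.*

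**Lemma 3.** *There are numbers $\delta>0$ and $b_P$, and homogeneous graphs $Z_s$ for $s\in\{0,1\}^{\mathcal F}$, all of the same order and degree, such that $c_P(Z_s)=b_P+\delta s_P$ for all $P\in\mathcal F$.*

*Proof.* Apply Kamke's theorem with $e=p-1$, and use its $M$ in Lemma 2. Fix rational right inverses of the matrices in Lemma 1. Let $D$ be a common denominator of their entries and of the coefficients of all $g_P$. Put $\delta=AD^{2p}$.

Choose $\gamma_k\in(\alpha_k,\beta_k)$ and a large multiple $Q$ of $A$. Set $\bar y_{a,1}=Q$ and $\bar y_{a,k}=A\lfloor\gamma_kQ^k/A\rfloor$ for $k\geq 2$. Let $b_P$ be the right-hand side of (1) at $\bar y$.

Given $s$, we define corrections $\eta_{a,k}$, starting with $\eta_{a,1}=0$. For $k=2,\dots,p-1$, use the chosen right inverse to solve

$$\sum_ac_P(X_a)\,\eta_{a,k}=\delta s_P-g_P(\bar y+\eta)+g_P(\bar y)\qquad(P\in\mathcal F,\ |P|=k+1).$$

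If there is no such $P$, put $\eta_{a,k}=0$. The right-hand side involves only corrections already defined.

By induction, $\eta_{a,k}$ is a multiple of $AD^{2(p-k)}$. Indeed, the difference of the two values of $g_P$ loses at most one factor $D$, and the right inverse loses at most one more. Also by induction, $\eta_{a,k}=O(Q^{k-1})$, because $g_P$ has weighted degree at most $k-1$.

For large $Q$ and each $a$, the numbers $\bar y_{a,k}+\eta_{a,k}$ therefore satisfy Kamke's conditions. They are the power sums of some integers $t_{a,i}\ge0$. Let $Z_s$ be the corresponding product. By Lemma 2 it has the required counts, and its degree does not depend on $s$. Replacing each $Z_s$ by a suitable number of disjoint copies makes the orders equal. ∎

### A.2 Proof of Theorem 1

Put

$$\sigma(s)=\sum_{\mathcal T\in\mathcal U}(-1)^{\sum_{P\in\mathcal T}s_P}.$$

For every $s$, let $G$ contain $|\mathcal U|+1+\sigma(s)$ disjoint copies of $Z_s$, and let $H$ contain $|\mathcal U|+1$. Since $\emptyset\notin\mathcal U$, we have $\sum_s\sigma(s)=0$. So the orders of $G$ and $H$ agree.

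All $Z_s$ are regular of the same degree and have constant counts. Hence, in every round, the $\mathcal S$-WL colour of a vertex of $Z_s$ determines and is determined by $s|_{\mathcal S}$. For $u\in\{0,1\}^{\mathcal S}$,

$$\sum_{s:\ s|_{\mathcal S}=u}\sigma(s)=2^{|\mathcal F\setminus\mathcal S|}\sum_{\mathcal T\in\mathcal U,\ \mathcal T\subseteq\mathcal S}(-1)^{\sum_{P\in\mathcal T}u_P}.$$

Distinct characters are linearly independent. So these sums vanish for all $u$ exactly when $\mathcal S$ contains no member of $\mathcal U$, that is, when $\mathcal S\notin\mathcal U$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 2

We start with a standard halving argument, closely related to the bound of Frankl and Pach (1983) on null designs. A function $\sigma:V\to\mathbb Z$ is *visible* in a partition of $V$ if it has a non-zero sum on some class. It is then visible in every finer partition.

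**Lemma 4.** *If $\sigma$ has support of size $w$ and is visible in the common refinement of some partitions, then it is visible in the common refinement of at most $\log w$ of them.*

*Proof.* Let $\mathcal C$ be the set of classes of the full refinement with non-zero sum, so that $1\le|\mathcal C|\le w$. While $|\mathcal C|>1$, choose a partition that separates two members of $\mathcal C$. One of its parts contains at least one and at most half of the members. Choose that part and keep only these members.

After at most $\log w$ steps, the intersection of the chosen parts contains exactly one class with non-zero sum. The sum over this intersection is therefore non-zero. ∎

Work in the disjoint union of the two graphs $G$ and $H$, and put $L=\lfloor\log2\Delta\rfloor$. We show by induction on $t$ that the round-$t$ partition for $\mathcal F$ is the common refinement of the round-$t$ partitions for its subsets of size at most $L^t$.

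*Base case.* Two vertices with different initial colours differ in the count of one pattern.

*Inductive step.* Suppose that $\mathcal F$ separates $u$ and $v$ in round $t+1$. If it does so in round $t$, we are done. Otherwise $\mathbf 1_{N(u)}-\mathbf 1_{N(v)}$, whose support has size at most $2\Delta$, is visible in the round-$t$ partition. By the induction hypothesis and Lemma 4, it is visible in the round-$t$ partition for a union of at most $L$ sets of size at most $L^t$. This union separates $u$ and $v$ in round $t+1$.

Finally, apply the same argument to $\mathbf 1_{V_G}-\mathbf 1_{V_H}$ in round $d$. It gives a distinguishing set of size at most $\lfloor\log2n\rfloor L^d$. ∎

### B.2 Tagged graphs and their encoding by cliques

A *tagged graph* $W$ is a triangle-free graph in which each vertex $v$ has a label $\lambda(v)$ and bits $\varphi_1(v),\dots,\varphi_m(v)$. For $I\subseteq[m]$, the coloured graph $W|_I$ retains the labels and the bits indexed by $I$. Bits that we do not specify are 0.

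A *pair* consists of tagged graphs $W^0,W^1$ of the same order, with a designated label whose vertices are pairwise non-adjacent. We call these the *top* vertices.

- $I$ *opens* the pair in round $t$ if WL, run on $W^0|_I$ and $W^1|_I$, gives different multisets of round-$t$ colours on the top vertices.
- $I$ is *blind* to the pair if $W^0|_I\cong W^1|_I$.

The *conjunction* of $\ell\geq 2$ pairs $(W_i^0,W_i^1)$ is defined as follows. Rename labels so that different pairs share none. For $\varepsilon\in\{0,1\}$, the graph $W^\varepsilon$ contains one copy of each of the $2\ell$ graphs. It also has a new vertex for each $x\in\{0,1\}^\ell$ of parity $\varepsilon$, adjacent to all top vertices of $W_i^{x_i}$ for every $i$. The new vertices share a fresh label and become the top vertices. No triangle is created.

**Lemma 5.** *If $I$ opens all $\ell$ pairs in round $t$, it opens their conjunction in round $t+1$. If $I$ is blind to one of them, it is blind to the conjunction.*

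*Proof.* The round-$t$ colour of an old vertex determines its round-$t$ colour in its original graph. This follows by induction, discarding the neighbours with the fresh label. If all pairs are opened, the round-$(t+1)$ colour of $x$ therefore determines each $x_i$, and hence $\varepsilon$.

If $W_i^0|_I\cong W_i^1|_I$, exchange these two copies along an isomorphism and flip $x_i$ in each new vertex. This gives an isomorphism from $W^0|_I$ to $W^1|_I$. ∎

Put $\mathcal S_I=\{K_{2j+2}:j\in I\}$.

**Lemma 6.** *From a pair of order $s$, with $c$ labels and $m$ bits, one can compute in polynomial time graphs $G$ and $H$ of the same order $O(scm^2)$, together with their table of $\mathcal S_{[m]}$-counts, such that:*

1. *if $I\ne\emptyset$ opens the pair in round $d$, then $\mathcal S_I$ distinguishes $G$ and $H$ in $d$ rounds;*
2. *if $I$ is blind to the pair, then $\mathcal S_I$ never distinguishes $G$ and $H$.*

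*Proof.* For $t\ge3$, let $Y_t^0$ be the complement of $C_{2t}$, and $Y_t^1$ the complement of two disjoint copies of $C_t$. Both are vertex-transitive, with $2t$ vertices and degree $2t-3$.

The independence polynomial of $C_t$ is $f_t=\rho_1^t+\rho_2^t$, where $\rho_1,\rho_2$ are the eigenvalues of the transfer matrix $\left(\begin{smallmatrix}1&x\\1&0\end{smallmatrix}\right)$. Hence

$$f_t^2-f_{2t}=2(-x)^t.$$

So the numbers of $i$-cliques in $Y_t^0$ and $Y_t^1$ differ exactly when $i=t$. By transitivity, the same holds for the numbers of $i$-cliques through a vertex.

Number the labels $0,\dots,c-1$ and put $\psi_j(v)=2\lambda(v)+\varphi_j(v)$. We obtain $G$ from $W^0$, and $H$ from $W^1$, by giving each original vertex $v$ the following private gadgets:

- for each $j\in[m]$, $\psi_j(v)$ copies of $Y^1_{2j+1}$ and $2c-\psi_j(v)$ copies of $Y^0_{2j+1}$;
- two copies of $K_{4m+2}$.

Join $v$ to every vertex of its gadgets, and forget all labels and bits.

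The rooted homomorphism count of $K_{2i+2}$ is $(2i+1)!$ times the number of such cliques through the vertex. The original graphs are triangle-free, so each such clique lies within one gadget together with its vertex $v$. This has three consequences.

- The count at $v$ is an injective affine function of $\psi_i(v)$, the same for all $v$.
- The count at a vertex of $Y^\varepsilon_{2j+1}$ depends on $\varepsilon$ only if $i=j$. Indeed, it involves only the gadget's cliques of sizes $2i+1$ and $2i+2$.
- An original vertex lies in at least $2\binom{4m+2}{2i+1}$ such cliques. A gadget vertex has degree at most $4m+2$, so it lies in at most $\binom{4m+2}{2i+1}$.

All counts can be computed in polynomial time from the polynomials $f_t$.

For item 1, the initial $\mathcal S_I$-colour identifies the original vertices and reveals their labels and $I$-bits. By induction, the round-$d$ colour of an original vertex determines its round-$d$ colour in $W^\varepsilon|_I$.

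For item 2, let $\tau:W^0|_I\to W^1|_I$ be an isomorphism. Match the gadgets of $v$ with those of $\tau(v)$. Match cliques with cliques, always preserve $j$, and preserve $\varepsilon$ when $j\in I$. Partition $V_G\sqcup V_H$ into the sets $\{v,\tau(v)\}$ and the unions of two matched gadgets. Vertices in one class have equal $\mathcal S_I$-counts and equally many neighbours in each class, so they are never separated. Each class has equally many vertices in $G$ and $H$. ∎

### B.3 Proof of Theorem 3

Split $k=\ell^{d+1}$ bits into $\ell^d$ sets of size $\ell$. For each set, form the following edgeless pair. The vertices of $W^\varepsilon$ are the vectors in $\{0,1\}^\ell$ of parity $\varepsilon$. They are all top vertices, and their coordinates are their values on these $\ell$ bits. If $I$ contains all $\ell$ bits, it opens the pair in round 0. Otherwise it is blind, since we can flip a missing bit.

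Combine these pairs along a complete $\ell$-ary tree of conjunctions of depth $d$. By Lemma 5, $[k]$ opens the resulting pair in round $d$, and every proper subset is blind.

The orders satisfy $s_0=2^{\ell-1}$ and $s_{t+1}=2\ell s_t+2^{\ell-1}$. Hence $s_d\le2^\ell(2\ell)^d\le2^\ell k^2$. There are $1+\ell+\dots+\ell^d\le k$ labels. Lemma 6 now gives the required graphs, of order $O(2^\ell k^5)$.

For fixed $d$ and large $n$, we can take $\ell=\log n-O(\log\log n)$ and pad both graphs to order $n$ with isolated vertices. Thus $\mathsf{ord}(n,d)\ge(1-o(1))(\log n)^{d+1}$. Theorem 2 gives the matching upper bound. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 4, items 1, 2 and 4

**Item 1.** We maintain a basis of a growing vector space, in the style of Raz and Shpilka (2005). Let $\mathcal V_j\subseteq\mathbb Q^{V_G\sqcup V_H}$ be spanned by the indicator vectors of the round-0 classes of all $\mathcal S\subseteq\mathcal F$ with $|\mathcal S|\le j$. The answer is yes exactly when $\mathbf 1_{V_G}-\mathbf 1_{V_H}$ is not orthogonal to $\mathcal V_k$.

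The classes for $\mathcal S\cup\{P\}$ are the non-empty intersections of a class for $\mathcal S$ with a class for $\{P\}$. Hence $\mathcal V_{j+1}$ is spanned by $\mathcal V_j$ and the pointwise products $f\cdot\mathbf 1_C$, where $f$ ranges over a basis of $\mathcal V_j$ and $C$ over the classes of single patterns. There are polynomially many such products. Gaussian elimination selects a new basis of 0/1 vectors from this spanning set. At most $|\mathcal F|$ steps are needed.

**Item 2.** By Theorem 2, it suffices to test the subsets of size at most $\min\{k,(\log2n)^{d+1}\}$. There are $2^{O((\log N)^{d+2})}$ of them, and each test takes polynomial time.

**Item 4.** Membership in NP holds because WL stabilises in polynomial time. For hardness we reduce from Hitting Set, with non-empty sets $A_1,\dots,A_r\subseteq[m]$. By repeating sets, we may assume that $r$ is a power of two.

For $A_i$, let $W^\varepsilon$ be a single top vertex whose bits in $A_i$ equal $\varepsilon$. A set $I$ opens this pair in round 0 if it meets $A_i$, and is blind otherwise. A complete binary tree of conjunctions has order $O(r^2)$. By Lemmas 5 and 6, $\mathcal S_I$ distinguishes the resulting graphs exactly when $I$ is a hitting set. ∎

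### C.2 Proof of Theorem 4, item 3

Fix $d\ge1$. Consider CNF formulas with at most $\nu$ variables and $\nu$ clauses, at most three literals per clause, and at most three occurrences per variable. Under ETH, their satisfiability cannot be decided in time $2^{o(\nu)}$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the usual copying of variables.

Let $h\geq 3$ be the least integer with $h^{d+1}\lfloor h/3\rfloor\ge\nu$. Then $\nu=\Theta(h^{d+2})$.

**Lemma 7.** *Such a formula can be turned in polynomial time into an equisatisfiable CNF formula, with at most three literals per clause, of the following form.*

- *The variables are partitioned into $O(h^{d+1})$ lines, each of $h$ variables.*
- *The clauses are partitioned into $(2d+3)h^d$ groups, each of $O(h^2)$ clauses.*
- *Each group $g$ has a set $B_g$ of $2h$ lines that contain all its variables, and each line belongs to some $B_g$.*

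*Proof.* Let $\Omega=[h]^{d+2}$. A line of $\Omega$ is obtained by fixing all coordinates but the first. Place the variable occurrences injectively in $\Omega$ in two ways. In the first, the occurrences in each clause share a line. In the second, the occurrences of each variable share a line. Both placements exist by the choice of $h$. Let $\pi$ be a permutation of $\Omega$ that takes the first placement to the second.

We use the routing theorem for Beneš networks (Beneš, 1965). Every permutation of $[h]^e$ is a product of $2e-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in time polynomial in $h^e$, by repeatedly edge-colouring regular bipartite multigraphs. Write $\pi=\pi_T\circ\dots\circ\pi_1$ accordingly, with $T=2d+3$.

Introduce variables $z_t(\omega)$ for $0\le t\le T$ and $\omega\in\Omega$. Each array $z_t$ is divided into lines as $\Omega$ is. Impose:

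- the equivalences $z_t(\pi_t\omega)\leftrightarrow z_{t-1}(\omega)$;
- the original clauses on $z_0$, using the first placement;
- equality of the occurrences of each variable on $z_T$, using the second placement.

This formula is equisatisfiable with the original one.

For each $t\in[T]$, choose two coordinates that include the first and the one changed by $\pi_t$. Fixing the other coordinates partitions $\Omega$ into $h^d$ planes. Each plane consists of $h$ lines and is preserved by $\pi_t$. The equivalences for one $t$ and one plane form a group $g$. Let $B_g$ consist of the lines of this plane in $z_{t-1}$ and $z_t$.

Each remaining clause lies in one line of $z_0$ or $z_T$, with $O(h)$ clauses per line. Add it to the group that has this line. ∎

The next lemma adapts the pigeonhole argument of Alpers and Larman (2015).

**Lemma 8.** *For $q\ge2$, one can compute in time $2^{O(q^3\log^2q)}$ two sets $A^0,A^1\subseteq\mathbb N^2$ of the same size, with coordinates at most $q^{O(1)}$, such that the multisets*

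$$\{\!\!\{a+jb\mid(a,b)\in A^0\}\!\!\}\quad\text{and}\quad\{\!\!\{a+jb\mid(a,b)\in A^1\}\!\!\}$$

*are equal for $j=1,\dots,q$ and different for $j=0$.*

*Proof.* Choose $M=O(q\log q)$ with $M>2q\log(M+1)$. The grid $\{0,\dots,qM-1\}\times\{0,\dots,M-1\}$ has $2^{qM^2}$ subsets. For $j\in[q]$, the form $a+jb$ takes at most $2qM$ values on the grid, each at most $M$ times. So there are at most $(M+1)^{2q^2M}<2^{qM^2}$ possible tuples of $q$ multisets. Exhaustive search finds distinct subsets $D^0,D^1$ with the same tuple, and hence the same size.

The polynomial $f(x,y)=\sum_{D^0}x^ay^b-\sum_{D^1}x^ay^b$ is non-zero and has degree less than $M$ in $y$. It therefore has fewer than $M$ roots of the form $y=x^j$. Let $j_0$ be the least positive integer with $f(x,x^{j_0})\neq0$. Then $q<j_0\le M$.

Let $A^\varepsilon$ be the image of $D^\varepsilon$ under the injection $(a,b)\mapsto(a+j_0b,\,M-b)$. At the image of $(a,b)$, the $j$-th form takes the value $a+(j_0-j)b+jM$. The claim follows from the choice of $j_0$. ∎

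Apply Lemma 8 with $q=\lceil h/\log h\rceil$. This takes time $2^{O(h^3/\log h)}=2^{o(\nu)}$, since $d\ge1$. Let $C=q^{O(1)}$ bound the coordinates.

**The bits.** Use one bit $(\beta,\alpha)$ for each line $\beta$ and each assignment $\alpha$ to its variables. Let $k$ be the number of lines. A set $I$ of bits is a *transversal* if it has exactly one bit for each line. A transversal encodes an assignment to all the variables.

**Testing a group.** Split the clauses of a group $g$ into $q$ *batches* of $O(h\log h)$ clauses. Let $\mathcal E_g$ list, batch by batch, the assignments to the variables of a batch that falsify it. This list has length $2^{O(h\log h)}$.

Let $E$ be an entry of $\mathcal E_g$ or the empty assignment $\emptyset$. For $y\in\{0,1\}^{B_g}$, define a *leaf* with label $g$ as follows. Its bit $(\beta,\alpha)$ is $y_\beta$ if $\beta\in B_g$ and $\alpha$ agrees with $E$ on their common variables. Otherwise this bit is 0. Let $\Lambda^\varepsilon(E)$ be the multiset of these leaves for $y$ of parity $\varepsilon$. For $0\le a,b\le C$, put

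$$L_g(a,b)=a\Lambda^0(\emptyset)+(C-a)\Lambda^1(\emptyset)+\sum_{E\in\mathcal E_g}\bigl(b\Lambda^0(E)+(C-b)\Lambda^1(E)\bigr).$$

The size of this multiset is $2^{O(h\log h)}$ and does not depend on $(a,b)$.

Fix $I$. We regard multisets as integer vectors and put $\mu(E)=\Lambda^0(E)|_I-\Lambda^1(E)|_I$. Then

$$L_g(a,b)|_I=L_g(0,0)|_I+a\,\mu(\emptyset)+b\sum_{E\in\mathcal E_g}\mu(E).\tag{2}$$

Suppose that, for some $\beta\in B_g$, no $(\beta,\alpha)\in I$ agrees with $E$. Flipping $y_\beta$ then changes no $I$-bit, so $\mu(E)=0$.

Consider the following difference of multisets, whose elements are themselves multisets of leaves:

$$D_g=\{\!\!\{L_g(a,b)|_I\mid(a,b)\in A^0\}\!\!\}-\{\!\!\{L_g(a,b)|_I\mid(a,b)\in A^1\}\!\!\}.$$

It has two properties.

**(a)** *If $I$ has no bit for some line of $B_g$, then $D_g=0$.* In this case every $\mu(E)$ vanishes, including $\mu(\emptyset)$, and $|A^0|=|A^1|$.

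**(b)** *If $I$ is a transversal, then $D_g\ne0$ exactly when its assignment satisfies $g$.* In this case the $I$-bits of a leaf for $\emptyset$ reveal $y$, so $\mu(\emptyset)\neq0$. Moreover, $\mu(E)=\mu(\emptyset)$ if the assignment extends $E$, and $\mu(E)=0$ otherwise. Let $j\in\{0,\dots,q\}$ be the number of falsified batches. Then (2) becomes

$$L_g(a,b)|_I=L_g(0,0)|_I+(a+jb)\,\mu(\emptyset).$$

By Lemma 8, $D_g\neq0$ exactly when $j=0$.

**Testing many groups in one round.** Divide the groups into $h^{d-1}$ *bundles* of $(2d+3)h$ groups each. For each bundle we build a pair. The graph $W^\varepsilon$ is a disjoint union of stars. It has one star for each choice, over the groups $g$ of the bundle, of values $\varepsilon_g\in\{0,1\}$ with total parity $\varepsilon$ and points $(a_g,b_g)\in A^{\varepsilon_g}$. The centre is a top vertex, and its leaves form the multiset $\sum_gL_g(a_g,b_g)$. The two graphs have the same order, $2^{O(h\log h)}$.

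Leaves of different groups have different labels. So the isomorphism type of a star, restricted to $I$, is the tuple $(L_g(a_g,b_g)|_I)_g$. The round-1 colour of its centre carries exactly the same information. By the parity condition, the multisets of these types in $W^0$ and $W^1$ have difference

$$\bigotimes_gD_g.$$

If some $D_g$ is zero, $I$ is blind to the pair. Otherwise the tensor product is non-zero, and $I$ opens the pair in round 1.

**Completing the reduction.** Combine the $h^{d-1}$ pairs along a complete $h$-ary tree of conjunctions of depth $d-1$, and apply Lemma 6. The order and the number of bits are both $2^{O(h\log h)}$. With the budget $k$, we obtain an instance of $\mathsf{Select}_d$ of length $N=2^{O(h\log h)}$. The whole construction takes time $2^{o(\nu)}$.

If the formula is satisfiable, take the corresponding transversal. By (b) and Lemmas 5 and 6, its $k$ patterns distinguish the graphs in $d$ rounds.

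Conversely, suppose that $|I|\le k$ and that $\mathcal S_I$ distinguishes the graphs. Then $I$ is blind to none of the bundle pairs, so every $D_g$ is non-zero. By (a), $I$ has a bit for every line, and is therefore a transversal. By (b), its assignment satisfies the formula.

Finally, $\log N/\log\log N=O(h)$. An algorithm running in time $2^{o((\log N/\log\log N)^{d+2})}$ would thus decide satisfiability in time $2^{o(h^{d+2})}=2^{o(\nu)}$, contradicting ETH. ∎
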